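\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\lbl}{label}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ex}{ex}

\title{Near-Optimal Manipulation Guarantees at Every Margin\\ in Online Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
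\maketitle

\begin{abstract}
In online strategic classification, agents move their feature vectors, at a cost given by a norm, in order to be accepted by the learner's current linear classifier. The learner sees only the moved features and the label. Existing guarantees on manipulation require a margin so large that nobody has to manipulate. At small margins every accurate classifier forces qualified agents to move, and the learner never observes how far. We show that the least possible manipulation can nevertheless be learned. For every strictly convex norm and every positive margin, a deterministic algorithm makes $O(\log T)$ mistakes on any sequence of $T$ agents, while the agents' total cost exceeds that of the cheapest error-free linear classifier in hindsight by $O(\Gamma_T\log T)$. Here $\Gamma_T=1+T\varrho(T^{-1/2})$, and $\varrho$ is the modulus of smoothness of the norm. For each such norm, the first rate is optimal and the second is optimal up to the logarithm. For the Euclidean norm both rates are logarithmic, and a second algorithm attains them with constants polynomial in the dimension and the inverse margin. Finally, total cost is essentially the only measure of manipulation that admits such a guarantee: no deterministic learner obtains one for the number of manipulations, or for any other nonlinear monotone function of the distance moved.
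\end{abstract}

\section{Introduction}

Classifiers that decide on loans, admissions or jobs are applied to people who want a particular outcome and can adjust what they report. A lender who knows this raises the bar for approval, so that applicants who would default cannot reach it at a price worth paying. The bill for this defense goes to the creditworthy applicants, some of whom must now open accounts or move balances merely to be recognized. Two classifiers can be equally accurate and differ greatly in the size of this bill.

We study the \emph{online} version of this problem. Agents arrive one at a time and respond to the current linear classifier. The learner then sees the response and the true label. \citet{shen} asked for algorithms in this model that limit manipulation as well as mistakes. They proved that manipulation eventually stops under their algorithms if the margin $d_*$ of the true features exceeds the distance $2/c$ that an agent is willing to move.

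This leaves out the case in which strategic behavior matters most. When the gap between the classes is smaller than an agent's reach, every accurate classifier causes manipulation, and the natural goal is to cause as little as accuracy allows. There is reason to doubt that this goal can be met, because the learner never sees the quantity to be minimized: all agents who manipulate land on the decision boundary, however far they have come. We show that it can be met, and we determine at what rate.

\subsection{Literature}

Strategic classification was formulated by \citet{hardt}. Online work has concentrated on the learner's own loss, through Stackelberg regret \citep{dong,chen}, mistake bounds for linear classifiers \citep{ahmadi21}, active learning with label noise \citep{balcan}, and manipulation graphs \citep{ahmadi23,ahmadi24,hutton}. The cost borne by qualified agents is called the \emph{social burden} by \citet{milli}, who describe its trade-off with accuracy for a known population and costs that reduce to one dimension. \citet{zhang} and \citet{lechner} discourage manipulation in offline models.

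Closest to us is \citet{shen}, whose model we use. Their Theorems 2 and 4 give finitely many manipulations when $d_*>2/c$, and their Example 2 shows that their first algorithm can cause infinitely many when $1/c<d_*<2/c$. \citet{honguyen} develop that algorithm further in the non-strategic setting. We know of no earlier online guarantee on manipulation at margins where it is unavoidable.

Our problem resembles online convex optimization with adversarial constraints \citep{sinha,bala,sarkar}, in which a convex loss and a convex constraint are revealed after each round. Here the loss is not revealed, and the classifiers consistent with a response need not form a convex set. \citet{huang} showed that a curved decision set gives logarithmic regret for observed linear losses whose averages stay away from zero, and \citet{kerdreux} extended this to uniformly convex sets. Our fast rates come from the same curvature. However, the component of the loss vector that makes curvature useful is exactly the one that manipulation hides.

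We borrow several tools. Proxy data are due to \citet{ahmadi21}, and the alignment condition that makes them valid for general norms is from \citet{shen}. Our weights combine the universal portfolio of \citet{cover}, analyzed as in \citet{cms}, with center-of-gravity cuts \citep{newman}. Playing a fixed point of an average of maps is the method of \citet{gordon}. Our second algorithm uses the characteristic function of a cone as a barrier \citep{guler}, and the cross term in \eqref{eq:U} is modeled on the Lyapunov functions of hypocoercivity \citep{villani}.

\subsection{Outline and contributions}

Section~\ref{sec:setting} states the problem and defines the \emph{excess manipulation}: the total distance moved by the agents, minus the least total achievable by an error-free linear classifier. Section~\ref{sec:algorithms} describes two deterministic algorithms, and Section~\ref{sec:theory} proves the following.
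\begin{itemize}
\item For every strictly convex norm and every $d_*>0$, Algorithm~\ref{alg:general} makes $O(\log T)$ mistakes and has excess manipulation $O(\Gamma_T\log T)$ (Theorem~\ref{thm:general}). For $\ell_p$ costs the latter is $O(T^{1-p/2}\log T)$ if $1<p\le2$, and $O(\log T)$ if $2\le p<\infty$. If $d_*>1/c$, the same algorithm causes finitely many mistakes and manipulations, and the threshold $1/c$ is sharp (Theorem~\ref{thm:finite}).
\item The bounds for Algorithm~\ref{alg:general} contain an additive term that is independent of $T$ but exponential in the dimension. For the Euclidean norm, Algorithm~\ref{alg:euclid} makes both bounds logarithmic with polynomial constants (Theorem~\ref{thm:euclid}).
\item For every norm, mistakes and excess manipulation must add up to $\Omega(\Gamma_T+\log T)$, and $\Omega(\log T)$ mistakes are needed even to keep the excess below $T^{0.99}$ (Theorem~\ref{thm:lower}).
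\item If the distance moved is replaced by a nonlinear monotone function of it, then every deterministic learner has linearly many mistakes or a linear excess (Theorem~\ref{thm:only}). The same can happen if the norm is not strictly convex (Example~\ref{ex:l1}).
\end{itemize}
Our algorithms are given a lower bound on the margin, and they use exact centroids and fixed points. We make no claim about their running time.

\subsection{Notation}

We write $\|\cdot\|$ for the cost norm on $\R^d$ and $\|\cdot\|_*$ for its dual. For $q=(y,b)\in\R^d\times\R$, let $q(x):=y^\top x+b$ and $|q|:=\|y\|_*+|b|$, so that $|q(x)|\le|q|$ when $\|x\|\le1$. The two parts of $z\in\R^d\times\R$ are $z^y$ and $z^b$. We say that $z$ is \emph{aligned} with $v\in\R^d$ if $v^\top z^y\ge0$. The projection of $\R$ onto $[-1,1]$ is $\clip$. Finally,
\[
\varrho(\sigma):=\max_{\|u\|=\|w\|=1}\frac{\|u+\sigma w\|+\|u-\sigma w\|}{2}-1,
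\qquad \Gamma_T:=1+T\varrho(T^{-1/2}).
\]
The modulus of smoothness $\varrho$ is convex, with $0\le\varrho(\sigma)\le\sigma$ for $\sigma\ge0$. Hence $1\le\Gamma_T\le1+\sqrt T$. For $\ell_p$ with $1<p<\infty$ and $d\ge2$, it has order $\sigma^{\min\{p,2\}}$ near $0$ \citep[Section 1.e]{lt}.

\section{Problem Setting}\label{sec:setting}

\subsection{Manipulation and agent responses}

An agent has true features $A\in\cA\subseteq\R^d$ and a label $\lbl(A)\in\{\pm1\}$. Reporting $x$ costs $c\|x-A\|$, and acceptance is worth $2$, so an agent's reach is $R:=2/c$. The learner knows the norm and $c$. For $y\ne0$, let $v(y)$ be the maximizer of $y^\top v$ over $\|v\|\le1$ along which agents move.

As in \citet{shen}, the pair $q=(y,b)$ stands for the classifier $x\mapsto\sign(q(x)-R\|y\|_*)$, with $\sign(0)=+1$. Every linear classifier has this form. The agent's best response is
\[
r(A,q)=\begin{cases}
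A+\bigl(R-q(A)/\|y\|_*\bigr)\,v(y), & \text{if } 0\le q(A)<R\|y\|_*,\\
A, & \text{otherwise.}
\end{cases}
\]
Thus the agent is accepted if and only if $q(A)\ge0$. We write $m(A,q):=\|r(A,q)-A\|$ for the distance moved, so the cost paid is $c\,m(A,q)$. If $\|y\|_*=1$ and the agent is accepted, then $m(A,q)=\max\{0,R-q(A)\}$.

\begin{assumption}[Boundedness]\label{as:bounded}
Every $A\in\cA$ satisfies $\|A\|+R\le1$.
\end{assumption}
\begin{assumption}[Margin]\label{as:margin}
Both labels occur in $\cA$, and $d_*:=\max_{\|y\|_*=1,\,b}\ \inf_{A\in\cA}\lbl(A)\,q(A)$ is positive. The learner knows some $\gamma\in(0,d_*]$.
\end{assumption}
\begin{assumption}[Strict convexity]\label{as:strict}
The norm $\|\cdot\|$ is strictly convex, so the maximizer $v(y)$ is unique.
\end{assumption}
For bounded $\cA$, Assumption~\ref{as:bounded} is a choice of units. We denote a maximizer in Assumption~\ref{as:margin} by $q_*=(y_*,b_*)$. Since both labels occur, $|b_*|\le1$ and $d_*\le1$.

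\subsection{Margins and least manipulation}

In round $t$ the learner posts $q_t=(y_t,b_t)$. An arbitrary agent $A_t\in\cA$ responds and is classified, and the learner observes $r_t:=r(A_t,q_t)$ and $\ell_t:=\lbl(A_t)$. Let $M_T$ be the number of mistakes in the first $T$ rounds.

\begin{definition}[Excess manipulation]
Let $Q_T$ be the set of classifiers that make no mistake on $A_1,\dots,A_T$. We define
\[
E_T:=\sum_{t=1}^T m(A_t,q_t)-\inf_{q\in Q_T}\sum_{t=1}^T m(A_t,q),
\qquad \bar E_T:=\max\{0,E_1,\dots,E_T\}.
\]
\end{definition}

Recovering the maximum margin classifier does not make $E_T$ small.

\begin{example}
Take the Euclidean plane with $R=1/2$. Let $0$ be negative, and let the positive agents $(1/2,0)$ and $(0,1/2)$ arrive in the proportion $24:7$. Under $q_*$ each positive agent moves about $0.32$, and under the best error-free shift of $q_*$ each moves about $0.15$. Under $y=(24,7)/25$ with $b\uparrow0$, which is also error-free, their average distance is $3/31<0.1$.
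\end{example}

\subsection{Proxy data}

We call $t$ a \emph{boundary round} if $\ell_t=+1$, $y_t\neq0$, and $r_t$ lies on the decision boundary $q_t(x)=R\|y_t\|_*$. A round that is neither a boundary round nor a mistake is \emph{quiet}. Nobody manipulates in a quiet round.

Our algorithms choose a vector $v_t$ in the unit ball that equals $v(y_t)$ whenever $y_t\ne0$. The \emph{proxy} is $s_t:=r_t-Rv_t$ if $\ell_t=-1$, $y_t\ne0$ and $r_t$ lies on the decision boundary. Otherwise it is $s_t:=r_t$. The formula for $r$ shows that
\begin{equation}\label{eq:proxy}
s_t=A_t+\ell_t\alpha v_t\ \text{ for some }\alpha\in[0,R],
\qquad \ell_t\,q_t(s_t)\le0\ \text{ if $t$ is a mistake};
\end{equation}
see Lemmas 2 and 3 of \citet{shen}. In particular $\|s_t\|\le1$, and $\ell_tz(s_t)\ge\ell_tz(A_t)$ for every $z$ aligned with $v_t$.

In a boundary round we put $p_t:=r_t-Rv_t$, so that $q_t(p_t)=0$ and $\|p_t\|\le1$. The learner knows only that $A_t$ lies on the segment from $p_t$ to $r_t$. Given a horizon $T$, call $q=(y,b)$ \emph{admissible} if $\|y\|_*=1$, $|b|\le1$ and $\ell_tq(A_t)\ge0$ for all $t\le T$. Once both labels have appeared, every member of $Q_T$ is a positive multiple of an admissible classifier. Write $\ex_t(q):=m(A_t,q_t)-m(A_t,q)$.

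\begin{lemma}\label{lem:hidden}
Let $t\le T$ be a boundary round, let $q=(y,b)$ be admissible, and put $\Delta:=1-y^\top v_t\in[0,2]$. Then for every $w\in[0,\Delta]$,
\[
\ex_t(q)\le q(p_t)+w\,q_*(p_t)-\gamma w .
\]
\end{lemma}
\begin{proof}
Write $A_t=p_t+\kappa v_t$ with $\kappa\in[0,R]$. Then $m(A_t,q_t)=R-\kappa$, while $m(A_t,q)\ge R-q(A_t)=R-q(p_t)-\kappa(1-\Delta)$. Hence $\ex_t(q)\le q(p_t)-\kappa\Delta\le q(p_t)-\kappa w$. Finally, $\gamma\le q_*(A_t)\le q_*(p_t)+\kappa$.
\end{proof}

The term $-\kappa\Delta$ in this proof is the gain from curvature, but $\kappa$ is unobserved and may vanish. The lemma replaces it by the definite gain $-\gamma w$. The price is that the learner must compete with the moving target $q+wq_*$, where $w$ depends on the learner's own choice $v_t$.

\section{Algorithms}\label{sec:algorithms}

Both algorithms begin with the initialization of \citet[Algorithm 0]{shen}. It posts constant classifiers until it has seen a positive agent $A^+$ and a negative agent $A^-$, and it causes at most two mistakes and no manipulation. All our upper bounds are trivial before it ends, so we assume that it has ended.

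Afterwards, each algorithm maintains two objects. The first is a weight function $W_t$ on the unit ball $\cK$ of an $n$-dimensional normed space of \emph{advisers}. In round $t$, adviser $F$ recommends a classifier $F[t]$ that depends linearly on $F$. Advisers represent the moving targets of Lemma~\ref{lem:hidden}. Integrals over $\cK$ are taken with respect to the uniform probability measure. The second object is a closed convex \emph{guard cone} $V_t$, which contains the classifiers that might still have a large margin. The learner posts
\[
q_t=\bar F_t[t]+z_t .
\]
Here $\bar F_t$ is a weighted average of advisers, and the correction $z_t\in V_t$ serves to align all of $V_t$ with $v_t$.

In a round that is not quiet, the algorithm scores advisers at a \emph{test point} $p_t$ by the linear functional $X_t(F):=\ell_t\,F[t](p_t)$. In boundary rounds $p_t$ is the point defined above. For mistakes it is specified by the algorithm. The round is then put in one of three sets:
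\begin{itemize}
\item in $\cG$, if $\ell_tz_t(s_t)<0$;
\item otherwise in $\cC$, if it is a mistake;
\item otherwise in $\cB$.
\end{itemize}
Using a subscript $t$ for the parts of these sets that precede round $t$, we define
\begin{align*}
W_t(F)&:=\prod_{j\in\cB_t}\bigl(1+X_j(F)\bigr)\prod_{j\in\cC_t}\mathbf 1\{X_j(F)\ge0\},\\
V_t&:=\bigl\{z:\ z(A^+)\ge\lambda|z|,\ \ -z(A^-)\ge\lambda|z|,\ \ \ell_jz(s_j)\ge\lambda|z|\text{ for all }j\in\cG_t\bigr\},
\end{align*}
where $\lambda>0$ is a parameter. Neither algorithm needs to know $T$.

\subsection{Fixed-point algorithm for general norms}

An adviser is an affine map $F$ from $\{(v,\tau):\|v\|\le1,\ |\tau|\le1\}$ to $\R^d\times\R$, with norm $\max|F(v,\tau)|$. Thus $n=(d+1)(d+2)$. Its recommendation is $F[t]:=F(v_t,\tau_t)$, where $(v_t,\tau_t)$ describes the classifier that the learner is about to post.

\begin{algorithm}[ht]
\caption{Least-manipulation algorithm for strictly convex norms, with $\lambda=\gamma/5$.}\label{alg:general}
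Step 1. Let $\bar F_t$ be the centroid of $W_t$ on $\cK$.

Step 2. Find $\|v_t\|\le1$, $|\tau_t|\le1$ and $z_t\in V_t$ such that all of $V_t$ is aligned with $v_t$, $v_t^\top z_t^y=0$, and the classifier $q_t=\bar F_t(v_t,\tau_t)+z_t$ satisfies
\begin{equation}\label{eq:consistent}
v_t=v(y_t)\quad\text{and}\quad \tau_t=\clip(b_t/\|y_t\|_*)\qquad\text{whenever }y_t\ne0 .
\end{equation}
Step 3. Post $q_t$. After a mistake, use the test point $p_t=s_t$. Update $W_t$ and $V_t$.
\end{algorithm}

\subsection{Potential-based algorithm for the Euclidean norm}

In Algorithm~\ref{alg:general} we can bound $|\cG|$ only by a packing argument. To do better, we restrict advisers to gradient fields. The fixed point then becomes the minimizer of a potential, and that potential also pays for the rounds in $\cG$.

An adviser is now a triple $F=(U,B,C)$ of polynomials. The first two are in $v\in\R^d$ and have degrees at most $3$ and $2$. The third is in $\tau\in\R$ and has degree at most $2$. Thus $n=O(d^3)$. The norm of $F$ is
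\[
2\bigl(\max|U|+\max\|\nabla U\|+\max|B|+\max|C|\bigr),
\]
with maxima over $\|v\|\le1$ and $|\tau|\le1$. Its recommendation is
\[
F[t]:=\bigl(\nabla U(v_t),\ B(v_t)+\mathbf 1\{y_t\ne0\}\,C(\tau_t)\bigr).
\]
Normalize Lebesgue measure on $\R^{d+1}$ so that $\{|z|\le1\}$ has measure $1$. Put $a_t:=\lambda(|\cB_t|+1)$ and
\[
Z_t(v):=\int_{\cK}W_t(F)\exp\Bigl(\lambda\sum_{j\in\cB_t}U(v_j)-a_tU(v)\Bigr)\,dF,
\qquad H_t(v):=\int_{V_t}e^{-v^\top z^y}\,dz .
\]

\begin{algorithm}[ht]
\caption{Least-manipulation algorithm for the Euclidean norm, with $\lambda=\gamma^3/400$.}\label{alg:euclid}
Step 1. Let $v_t$ minimize $Z_t(v)H_t(v)$ over $\|v\|\le1$. Let $\bar F_t=(\bar U,\bar B,\bar C)$ and $\bar z_t$ be the centroids of the two integrands at $v=v_t$. Set $z_t=\bar z_t/a_t$ and $y_t=\nabla\bar U(v_t)+z_t^y$.

Step 2. If $y_t\ne0$, find $\tau_t$ with $\tau_t=\clip\bigl((\bar B(v_t)+\bar C(\tau_t)+z_t^b)/\|y_t\|\bigr)$. Otherwise set $\tau_t=0$.

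Step 3. Post $q_t=\bar F_t[t]+z_t$. After a mistake with $\ell_t=-1$ and $y_t\ne0$, use the test point $p_t=s_t-(v_t^\top s_t+\tau_t)v_t$. After any other mistake, use $p_t=s_t$. Update $W_t$ and $V_t$.
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

Table~\ref{tab} summarizes the dependence of our bounds on $T$. Assumptions~\ref{as:bounded} and~\ref{as:margin} are in force throughout. In the theorems below, $O(\cdot)$ hides only absolute constants. We fix a horizon $T$, and $\cB,\cC,\cG$ refer to the rounds up to $T$. Since $0\le m\le1$,
\begin{equation}\label{eq:account}
M_T\le2+|\cC|+|\cG|,\qquad
E_T\le|\cC|+|\cG|+\sup_{q\text{ admissible}}\ \sum_{t\in\cB}\ex_t(q).
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Cost norm & $M_T$ & $\bar E_T$ & Lower bound on $M_T+\bar E_T$\\
\midrule
strictly convex & $O(\log T)$ & $O(\Gamma_T\log T)$ & $\Omega(\Gamma_T+\log T)$\\
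$\ell_p$, $2\le p<\infty$ & $O(\log T)$ & $O(\log T)$ & $\Omega(\log T)$\\
$\ell_p$, $1<p<2$ & $O(\log T)$ & $O(T^{1-p/2}\log T)$ & $\Omega(T^{1-p/2})$\\
$\ell_1$ (Example~\ref{ex:l1}) & -- & -- & $\Omega(T)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for deterministic learners, at fixed dimension $d\ge2$ and fixed margin.}\label{tab}
\end{table}

\subsection{Preliminaries}

We use Gr\"unbaum's inequality for log-concave densities \citep[Lemma 5.12]{lv}: a closed halfspace that contains the centroid has at least a $1/e$ fraction of the mass. Deleting the interior of such a halfspace therefore multiplies the mass by at most $1-1/e<e^{-1/3}$.

\begin{lemma}\label{lem:step}
Suppose that $W_t\ge0$ has positive integral and $V_t$ has nonempty interior. Then Steps 1 and 2 can be carried out in Algorithm~\ref{alg:general} under Assumption~\ref{as:strict}, and in Algorithm~\ref{alg:euclid} for the Euclidean norm. In both, \eqref{eq:consistent} holds, $z_t\in V_t$, and all of $V_t$ is aligned with $v_t$. In Algorithm~\ref{alg:euclid}, $v_t^\top z_t^y=(d+1)/a_t$.
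\end{lemma}
\begin{proof}
\emph{Algorithm~\ref{alg:general}.} Consider the compact convex set of triples $(v,\tau,z)$ with $\|v\|\le1$, $|\tau|\le1$, $z\in V_t$ and $|z|\le5$. Given a triple, put $(y,b)=\bar F_t(v,\tau)+z$. Map it to the set of triples $(v',\tau',z')$ in the same set that maximize
\[
y^\top v'+\bigl(2b\tau'-\|y\|_*\tau'^2\bigr)-v^\top (z')^y .
\]
This function is jointly continuous and concave in $(v',\tau',z')$, so Kakutani's theorem gives a fixed point. At a fixed point each of the three terms is maximized separately. The first two give \eqref{eq:consistent}, by Assumption~\ref{as:strict}. The third gives $v^\top z^y\le0$. Since $\bar F_t\in\cK$, we get $\|y\|_*=v^\top y\le1$ and then $\|z^y\|_*\le2$. From $z(A^+)\ge0\ge z(A^-)$ we get $|z^b|\le\|z^y\|_*$, so $|z|\le4$. Thus $z$ is a local minimizer, and hence a global one, of the linear function $v^\top z^y$ on the cone $V_t$. The minimum must be $0$.

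\emph{Algorithm~\ref{alg:euclid}.} We claim that $H_t(v)<\infty$ if and only if $v^\top z^y>0$ for all nonzero $z\in V_t$. If this condition holds, compactness gives $v^\top z^y\ge\epsilon|z|$ on $V_t$ for some $\epsilon>0$. If it fails at $z$, translate a ball in $V_t$ along the ray through $z$. The integrand is bounded below by a positive constant on the resulting set, which has infinite measure. This proves the claim.

So the domain of $H_t$ is open, and $H_t$ is smooth on it. It contains $v^0:=(A^+-A^-)/2$, because $(v^0)^\top z^y\ge\lambda|z|$ on $V_t$. By Fatou's lemma $H_t$ is lower semicontinuous, and $Z_t$ is smooth and positive. Hence $v_t$ exists and lies in the domain, which gives alignment. The gradient of $\log(Z_tH_t)$ at $v_t$ is $-a_ty_t$. By first-order optimality, $v_t$ maximizes $y_t^\top v$ over the unit ball. The number $\tau_t$ exists by the intermediate value theorem, so \eqref{eq:consistent} holds. The centroid $\bar z_t$ lies in $V_t$. Finally, $H_t$ is homogeneous of degree $-(d+1)$, and Euler's identity gives $v_t^\top\bar z_t^y=d+1$.
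\end{proof}

Call $z$ \emph{robust} if $\ell_tz(A_t)\ge\lambda|z|$ for all $t\le T$. Every $z$ with $|z-q_*|\le\gamma/2$ is robust, because it has $\ell_tz(A_t)\ge\gamma/2$ and $|z|\le5/2$. Let $F_0\in\cK$ be the adviser that always recommends $q_*/6$. For Algorithm~\ref{alg:euclid} we take $F_0=(y_*^\top v,b_*,0)/6$.

\begin{lemma}\label{lem:invariant}
Both algorithms are well defined in every round, and the following hold.
\begin{enumerate}
\item[(a)] Every robust $z$ lies in $V_t$ for $t\le T+1$, and is aligned with $v_t$ for $t\le T$.
\item[(b)] If $t$ is a mistake and $z$ is aligned with $v_t$, then $\ell_tz(p_t)\ge\ell_tz(s_t)\ge\ell_tz(A_t)$.
\item[(c)] We have $\|p_t\|\le\sqrt2$ and $|X_t|\le1$ on $\cK$. Hence $W_t$ is log-concave on $\cK$.
\item[(d)] For $t\in\cC$ we have $X_t(\bar F_t)\le0$ and $X_t(F_0)\ge\gamma/6$. For $t\in\cB$ we have $X_t(\bar F_t)\le v_t^\top z_t^y$.
\end{enumerate}
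\end{lemma}
\begin{proof}
We use induction on $t$. A robust $z$ was aligned in all earlier rounds, so \eqref{eq:proxy} puts it in $V_t$. Thus $V_t$ has nonempty interior. By (c) and (d) for earlier rounds, $W_t$ is nonnegative on $\cK$ and positive near $F_0/2$. So Lemma~\ref{lem:step} applies, and (a) follows.

Consider a mistake of Algorithm~\ref{alg:euclid} with $\ell_t=-1$ and $y_t\ne0$. Since $q_t(s_t)\ge0$ and $\|s_t\|\le1$, we have $\tau_t=\min\{b_t/\|y_t\|,1\}$ and $v_t^\top s_t+\tau_t\ge0$. The point $p_t$ is the orthogonal projection of $s_t$ on the hyperplane $v_t^\top x+\tau_t=0$. Hence $s_t-p_t$ is a nonnegative multiple of $v_t$, $\|p_t\|\le\sqrt2$, and $q_t(p_t)\ge0$. In all other mistakes $p_t=s_t$. With \eqref{eq:proxy}, this proves (b) and shows that $\ell_tq_t(p_t)\le0$ in every mistake. Part (c) follows from the definitions of the two adviser norms, since $\|p_t\|\le1$ in Algorithm~\ref{alg:general}.

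For $t\in\cC$, part (b) gives $\ell_tz_t(p_t)\ge\ell_tz_t(s_t)\ge0$, so $X_t(\bar F_t)=\ell_tq_t(p_t)-\ell_tz_t(p_t)\le0$. It also gives $\ell_tq_*(p_t)\ge\gamma$. For $t\in\cB$ we have $X_t(\bar F_t)=-z_t(p_t)=-z_t(s_t)+Rv_t^\top z_t^y\le v_t^\top z_t^y$.
\end{proof}

Say that an adviser $F$ \emph{survives} if $X_t(F)\ge0$ for all $t\in\cC$.

\begin{lemma}\label{lem:volume}
Let $F\in\frac12\cK$ survive, and put $\delta:=1/(6(|\cB|+1))$. There is a set $S\subseteq\cK\cap(F+\frac32\delta\cK)$ of measure $(\delta\gamma/6)^n$ on which $W_{T+1}\ge\frac12\prod_{t\in\cB}(1+X_t(F))$.
\end{lemma}
\begin{proof}
Take $S=F+\delta F_0+(\delta\gamma/6)\cK$. By Lemma~\ref{lem:invariant}(c,d), every $F'\in S$ survives. Since $1+X_t(F)\ge1/2$, it also satisfies $1+X_t(F')\ge(1-3\delta)(1+X_t(F))$. Finally, $(1-3\delta)^{|\cB|}\ge1/2$.
\end{proof}

The geometry of the norm enters through the next lemma. It is a variant of the classical duality between smoothness and convexity \citep[Section 1.e]{lt}, and we include a proof.

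\begin{lemma}\label{lem:smooth}
Let $\|y\|_*=\|\hat y\|_*=1$, and put $\epsilon:=\|y-\hat y\|_*$ and $\Delta:=1-y^\top v(\hat y)$. Then $\Delta\le\epsilon$ and $\epsilon^2\le32\,\Gamma_T\,(\Delta+2\Gamma_T/T)$.
\end{lemma}
\begin{proof}
Put $v=v(\hat y)$. The first claim follows from $\Delta=(\hat y-y)^\top v$. Put $\sigma=T^{-1/2}$ and $\bar\varrho=\varrho(\sigma)+\sigma^2=\Gamma_T/T$. Choose a unit vector $w$ with $(y-\hat y)^\top w=\epsilon$. Let $j=\lfloor\sigma\epsilon/(8\bar\varrho)\rfloor$, so that $j\sigma\le1/4$. If $j=0$, then $\epsilon^2\le64\Gamma_T^2/T$ and we are done.

Otherwise let $g(i)=\|v+i\sigma w/2\|$. For $|i|<2j$ we have $g(i)\ge1/2$, so convexity of $\varrho$ gives
\[
g(i+1)+g(i-1)-2g(i)\le2g(i)\,\varrho\bigl(\sigma/(2g(i))\bigr)\le\varrho(\sigma).
\]
Summing with weights $2j-|i|$ yields $g(2j)+g(-2j)\le2+4j^2\bar\varrho$. On the other hand,
\[
g(2j)+g(-2j)\ge y^\top(v+j\sigma w)+\hat y^\top(v-j\sigma w)=2-\Delta+j\sigma\epsilon .
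\]
Hence $\Delta\ge j\sigma\epsilon/2\ge\sigma^2\epsilon^2/(32\bar\varrho)=\epsilon^2/(32\Gamma_T)$.
\end{proof}

\subsection{Guarantees for Algorithm 1}

Put $n=(d+1)(d+2)$, $L_k:=n\log(72(k+1)/\gamma)$ and $J:=2(1+10/\gamma)^d$.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:bounded}--\ref{as:strict}, for every sequence of agents and every $T$, Algorithm~\ref{alg:general} satisfies
\[
M_T\le3L_T+J,\qquad \bar E_T\le\frac{600}{\gamma}\,\Gamma_TL_T+J .
\]
\end{theorem}

\begin{theorem}\label{thm:finite}
If in addition $\zeta:=d_*-1/c>0$, then the total number of mistakes and manipulations of Algorithm~\ref{alg:general} on an infinite sequence is at most $2J+O\bigl(\frac n\zeta\log\frac{n}{\gamma\zeta}\bigr)$. If $d_*<1/c$, then any learner can be made to incur a mistake or a manipulation in every round.
\end{theorem}

The opening of Section 4 of \citet{shen} remarks that manipulation is unavoidable when $d_*<2/c$. The threshold is in fact $1/c$, because the intercept need not be placed midway between the classes.

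\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Guard rounds.} Let $t\in\cG$, so that $z_t\ne0$. Let $x$ be any point with label $\ell_t$ in the definition of $V_t$. Then $\ell_t(z_t(x)-z_t(s_t))>\lambda|z_t|$, so $\|x-s_t\|>\gamma/5$. The points of each label that define $V_{T+1}$ are therefore $\gamma/5$-separated in the unit ball. Comparing volumes gives $|\cG|+2\le J$.

\emph{Mistakes.} By Lemma~\ref{lem:invariant}(d), a round in $\cB$ multiplies $\int W_t$ by $1+X_t(\bar F_t)\le1$. By the same lemma and Gr\"unbaum's inequality, a round in $\cC$ multiplies it by at most $e^{-1/3}$. The integral starts at $1$. So Lemma~\ref{lem:volume} gives, for every surviving $F\in\frac12\cK$,
\begin{equation}\label{eq:master}
\frac{|\cC|}{3}+\sum_{t\in\cB}\log\bigl(1+X_t(F)\bigr)\le L_{|\cB|}\le L_T .
\end{equation}
Taking $F=0$ and using \eqref{eq:account} proves the mistake bound.

\emph{An adviser for each comparator.} Let $q=(y,b)$ be admissible. Put $\theta=\gamma/(64\Gamma_T)$ and
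\[
F^q(v,\tau):=\bigl(1+\theta(b-\tau)\bigr)\,q+(1-y^\top v)\,q_* .
\]
This map is affine. In round $t$ write $\beta=b-\tau_t$, $f=1+\theta\beta\in[\frac12,\frac32]$ and $\Delta=1-y^\top v_t$, so that $F^q[t]=fq+\Delta q_*$. The norm of $F^q$ is at most $7$.

We check that $F^q[t]$ is aligned with $v_t$. Both $q_*$ and $fq+q_*$ are robust, because they have margin at least $\gamma$ on every agent and norm at most $5$. So both are aligned. If $\Delta\le1$, then $q$ is aligned too. If $\Delta>1$, then $F^q[t]=(fq+q_*)+(\Delta-1)q_*$. In either case $F^q[t]$ is a nonnegative combination of aligned classifiers. It satisfies $\ell_tF^q[t](A_t)\ge0$, so $F^q$ survives by Lemma~\ref{lem:invariant}(b).

\emph{Excess manipulation.} Fix $t\in\cB$. Put $x=q(p_t)$, $X=X_t(F^q)=fx+\Delta q_*(p_t)$, $\hat y=y_t/\|y_t\|_*$ and $\epsilon=\|y-\hat y\|_*$. Since $q_t(p_t)=0$ and $\|p_t\|\le1$, we have $\tau_t=-\hat y^\top p_t$. Hence $|x-\beta|\le\epsilon$, which implies $\beta x\ge(x^2-\epsilon^2)/2$. Lemma~\ref{lem:hidden} with $w=\Delta$ gives
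\[
\ex_t(q)\le X-\theta\beta x-\gamma\Delta\le X-\tfrac\theta2x^2+\tfrac\theta2\epsilon^2-\gamma\Delta .
\]
Also $|X|\le\frac32|x|+2\epsilon$, so $X^2\le\frac92x^2+8\epsilon^2$. With $\eta=\theta/9$, Lemma~\ref{lem:smooth} now yields
\[
\ex_t(q)\le X-\eta X^2+2\theta\epsilon^2-\gamma\Delta\le X-\eta X^2+2\Gamma_T/T .
\]
Apply \eqref{eq:master} to $\eta F^q\in\frac12\cK$, and use $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$. This gives
\[
\sum_{t\in\cB}\ex_t(q)\le L_T/\eta+2\Gamma_T=576\,\Gamma_TL_T/\gamma+2\Gamma_T .
\]
By \eqref{eq:account}, $E_T$ obeys the stated bound. The same argument with the same $\theta$ applies to every shorter prefix, so $\bar E_T$ does too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The classifier $q=(y_*,b_*+d_*)$ is admissible and is aligned in every round. So the constant adviser $F=q/4\in\frac12\cK$ survives. For $t\in\cB$ we have $q(p_t)\ge q(A_t)-R\ge2\zeta$, and so $\log(1+X_t(F))\ge\zeta/4$. Then \eqref{eq:master} gives $|\cC|/3+\zeta|\cB|/4\le n\log(72(|\cB|+1)/\gamma)$. This forces $|\cB|+|\cC|=O\bigl(\frac n\zeta\log\frac n{\gamma\zeta}\bigr)$ for every $T$. Each manipulation occurs in $\cB\cup\cC\cup\cG$, and the first claim follows.

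For the second, suppose that $q$ causes neither a mistake nor a manipulation on $\cA$. Then $y\neq0$, and we may take $\|y\|_*=1$. We have $q<0$ on negative agents and $q\ge R$ on positive ones, so $d_*\ge R/2=1/c$.
\end{proof}

\subsection{Guarantees for Algorithm 2}

\begin{theorem}\label{thm:euclid}
Let the cost norm be Euclidean, and put $\Lambda_T:=(d^3+d\gamma^{-3})\log(2T/\gamma)$. Under Assumptions~\ref{as:bounded} and~\ref{as:margin}, for every sequence of agents and every $T$, Algorithm~\ref{alg:euclid} satisfies
\[
M_T=O(\Lambda_T),\qquad \bar E_T=O(\gamma^{-3}\Lambda_T).
\]
\end{theorem}
\begin{proof}
\emph{The potential.} Let $\Psi_t:=\min_{\|v\|\le1}\log(Z_t(v)H_t(v))$. We bound $\Psi_{t+1}$ by evaluating at $v_t$. Both integrands are log-concave. A round in $\cG$ deletes from $V_t$ an open halfspace that contains $\bar z_t$. A round in $\cC$ deletes $\{X_t<0\}$ from the support of $W_t$, and $X_t(\bar F_t)\le0$. In both cases $\Psi_{t+1}\le\Psi_t-1/3$. In a round in $\cB$, the exponent in $Z_t$ is unchanged at $v=v_t$. So Lemmas~\ref{lem:step} and~\ref{lem:invariant}(d) give
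\[
\Psi_{t+1}-\Psi_t\le\log\bigl(1+X_t(\bar F_t)\bigr)\le(d+1)/a_t .
\]
These increases sum to at most $(d+1)(1+\log T)/\lambda$. Evaluating at $v^0=(A^+-A^-)/2$ shows that the potential starts at no more than
\[
1+\log\int e^{-\lambda|z|}\,dz=1+\log\bigl((d+1)!\,\lambda^{-d-1}\bigr).
\]

For a lower bound, $V_{T+1}$ contains the ball of radius $\gamma/2$ around $q_*$. So $H_{T+1}\ge e^{-2}(\gamma/2)^{d+1}$ on the unit ball. Now let $F=(U,B,C)\in\frac12\cK$ survive, with $U\le0$ on the unit ball. On the set $S$ of Lemma~\ref{lem:volume}, the exponent in $Z_{T+1}(v)$ differs from its value at $F$ by at most $\frac32\delta\lambda(2|\cB|+1)\le1$. Hence it is at least $\lambda\sum_{t\in\cB}U(v_t)-1$. Combining these estimates gives
\begin{equation}\label{eq:master2}
\frac{|\cC|+|\cG|}{3}+\sum_{t\in\cB}\Bigl[\log\bigl(1+X_t(F)\bigr)+\lambda U(v_t)\Bigr]\le c_0\Lambda_T
\end{equation}
for an absolute constant $c_0$. Taking $F=0$ proves the mistake bound.

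\emph{An adviser for each comparator.} Let $q=(y,b)$ be admissible. Put $\omega=\gamma^2/100$ and $\nu=\gamma\omega=4\lambda$. For $\|v\|\le1$ and $|\tau|\le1$, define
\[
\Delta=1-y^\top v,\quad u=y_*^\top(v-y),\quad \beta=b-\tau,\quad f=1-\omega u,\quad w=u^2/4+\omega\Delta .
\]
Let $F^q=(U,B,C)$, where
\begin{equation}\label{eq:U}
U=-\Delta+u^3/12+\omega u\Delta,\qquad B=fb+wb_*,\qquad C=\nu\beta^2/10 .
\end{equation}
Then $(\nabla U,B)=fq+wq_*$. Since $u^2\le\|v-y\|^2\le2\Delta\le4$, we have
\[
-2\Delta\le U\le0,\qquad \tfrac34\le f\le\tfrac54,\qquad \omega\Delta\le w\le\Delta .
\]
The norm of $F^q$ is thus at most $22$. From now on these quantities are evaluated at $(v_t,\tau_t)$, and $x:=q(p_t)$. In boundary rounds, and in mistakes with $\ell_t=-1$ and $y_t\ne0$, we have $v_t^\top p_t+\tau_t=0$. In those rounds,
\begin{equation}\label{eq:xbeta}
(x-\beta)^2=\bigl((y-v_t)^\top p_t\bigr)^2\le4\Delta .
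\end{equation}

We show that $F^q$ survives. Let $t\in\cC$. If $\ell_t=+1$ or $y_t=0$, then $p_t=A_t$, and $X_t(F^q)\ge0$ because $f,w,C\ge0$ and $C$ is omitted when $y_t=0$. Otherwise we must show that $fx+wq_*(p_t)+C\le0$. There are two cases.
\begin{itemize}
\item Suppose $\Delta\le1$. Then $q$ and $q_*$ are both aligned, so Lemma~\ref{lem:invariant} gives $-3\le x\le0$ and $q_*(p_t)\le-\gamma$. By \eqref{eq:xbeta}, $C\le\frac\nu{10}(6|x|+8\Delta)\le f|x|+\gamma w$, as required.
\item Suppose $\Delta>1$. Then $w\ge\omega$, so $z=fq+wq_*$ satisfies $|z|\le\frac52+2w\le3w/\omega$. Its margin on every agent is at least $\gamma w\ge\nu|z|/3$, so it is robust. Hence $z(p_t)\le-\gamma w\le-\nu\le-C$.
\end{itemize}

\emph{Excess manipulation.} Fix $t\in\cB$ and put $X=X_t(F^q)=fx+wq_*(p_t)+C$. We have $\omega ux\le\gamma u^2/4+\nu x^2/100$ and $\gamma w=\gamma u^2/4+\nu\Delta$. By \eqref{eq:xbeta}, $x^2\le2\beta^2+8\Delta$. So Lemma~\ref{lem:hidden} gives
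\[
\ex_t(q)\le X+\omega ux-C-\gamma w\le X-\nu\bigl(0.08\,\beta^2+0.92\,\Delta\bigr).
\]
Moreover $X^2\le3\bigl(\frac{25}{16}x^2+8\Delta+C^2\bigr)\le10\beta^2+62\Delta$. With $\eta=\nu/200$, it follows that $\eta X^2-\lambda U(v_t)\le\nu(0.05\,\beta^2+0.81\,\Delta)$. Therefore
\[
\ex_t(q)\le X-\eta X^2+\lambda U(v_t)\le\frac1\eta\Bigl[\log(1+\eta X)+\lambda\eta U(v_t)\Bigr].
\]
Applying \eqref{eq:master2} to $\eta F^q\in\frac12\cK$ gives $\sum_{t\in\cB}\ex_t(q)\le c_0\Lambda_T/\eta$. Now use \eqref{eq:account} and the fact that $\Lambda_T$ increases with $T$.
\end{proof}

\subsection{Optimality of the rates}

The next theorem holds for each norm separately, so no norm admits a substantially better rate than its own $\Gamma_T$.

\begin{theorem}\label{thm:lower}
Fix any norm on $\R^d$, and let $R=1/2$. Consider instances that satisfy Assumptions~\ref{as:bounded} and~\ref{as:margin} with $d_*\ge1/12$.
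\begin{enumerate}
\item[(a)] There are absolute constants $c_1,T_0>0$ such that, for each $T\ge T_0$, some i.i.d.\ instance forces $\mathbb E[M_T+E_T]\ge c_1T\varrho(T^{-1/2})$ for every learner, randomized or not.
\item[(b)] For every deterministic learner and every $T$, some instance gives $T\le12\cdot4^{M_T}(\bar E_T+M_T+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose unit vectors $u,w$ that attain $\varrho(T^{-1/2})$, and put $h(\sigma)=\frac12\|u+\sigma w\|+\frac12\|u-\sigma w\|-1$. This function is even and convex, so it is nondecreasing for $\sigma\ge0$. The agent is the negative point $0$ with probability $1/2$, and each positive point $P^\pm=u/3\pm w/6$ with probability $1/4$. A unit functional $y_u$ with $y_u^\top u=1$ has $y_u^\top P^\pm\ge1/6$, so $d_*\ge1/12$.

If $q_t$ errs on one of the three points, a mistake has probability at least $1/4$. Otherwise we may take $\|y_t\|_*=1$ and $b_t<0$, and the expected distance moved is at least $\frac12(\frac12-\frac13y_t^\top u)\ge\frac1{12}$. So the expected sum of mistakes and distances is at least $T/12$.

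Let $N$ be the number of positive agents, and let $D$ be the number of copies of $P^+$ minus the number of copies of $P^-$. If $\|y\|_*=1$ and $y^\top P^\pm>0$, then letting $b\uparrow0$ shows that the infimum in $E_T$ is at most $N/2-y^\top(Nu+Dw/2)/3$. Consider the event
\[
\mathcal D=\{N\ge T/4,\ \ 2\sqrt T\le|D|<N/2\}.
\]
Off $\mathcal D$ take $y=y_u$. On $\mathcal D$ take a unit $y$ with $y^\top(Nu+Dw/2)=\|Nu+Dw/2\|$. This is allowed, because then $y^\top u\ge1-|D|/N>1/2$. Given $N$ and $|D|$, the sign of $D$ is symmetric. Hence the expected infimum is at most
\[
\frac T{12}-\frac13\,\mathbb E\Bigl[\mathbf 1_{\mathcal D}\,N\,h\Bigl(\frac{|D|}{2N}\Bigr)\Bigr]
\le\frac T{12}-\frac{\mathbb P(\mathcal D)}{12}\,T\varrho(T^{-1/2}).
\]
The probability of $\mathcal D$ depends only on $T$, and by the central limit theorem it has a positive limit.

(b) Fix a unit vector $u$. Let $P=u/4$ be positive, and let $N_k=-2^{-k-2}u$ be negative for $k\ge0$. Then $d_*\ge1/8$. Send $N_0$ and enter stage $0$. In stage $k$, if $q_t$ would accept $N_{k+1}$, send that agent and enter stage $k+1$. Otherwise send $P$. Each change of stage is a mistake.

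Let $n_k$ count the accepted copies of $P$ in stage $k$. Each of them moves at least $R-\|P-N_{k+1}\|=\frac14-2^{-k-3}$. Until $N_{k+1}$ is sent, there are error-free classifiers under which $P$ moves arbitrarily close to $\frac14-2^{-k-2}$. At most $M_T$ copies of $P$ are rejected. Writing $g_j=2^{-j-3}n_j$, we obtain
\[
\bar E_T+M_T\ge\sum_{j\le k}n_j\bigl(2^{-k-2}-2^{-j-3}\bigr)\ge g_k-\sum_{j<k}g_j .
\]
By induction $g_k\le2^k(\bar E_T+M_T)$, so $n_k\le8\cdot4^k(\bar E_T+M_T)$. The claim follows from $T\le1+M_T+\sum_{k\le M_T}n_k$.
\end{proof}

\subsection{Necessity of linearity and strict convexity}

One might prefer to count the agents who manipulate, or to give extra weight to those who move far. For a nondecreasing $\psi:[0,R]\to[0,\infty)$ with $\psi(0)=0$, define $E_T^\psi$ as $E_T$ with $\psi(m)$ in place of $m$. The number of manipulations corresponds to $\psi(a)=\mathbf 1\{a>0\}$. If $\psi$ is linear, Theorems~\ref{thm:general} and~\ref{thm:euclid} apply. Apart from the value of $\psi$ at $R$, these are the only cases with a sublinear guarantee.

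\begin{theorem}\label{thm:only}
Take the Euclidean plane with $R=1/4$, and suppose that $\psi(a)/a$ is not constant on $(0,R)$. Then there are $\gamma,\epsilon>0$ such that, for every deterministic learner and every $T$, some instance satisfying Assumptions~\ref{as:bounded} and~\ref{as:margin} gives $\max\{M_T,E_T^\psi\}\ge\epsilon T$.
\end{theorem}
\begin{proof}
Choose $a_1,a_2\in(0,R)$ with $\psi(a_1)/a_1>\psi(a_2)/a_2$. For small $\phi>0$, put $h_\pm=\frac14\sin\phi\pm5\phi^2$. Cover $[0,a_1]$ by $\lceil a_1/h_-\rceil$ subintervals of length $h_-$, and pack $\lfloor a_2/h_+\rfloor$ subintervals of length $h_+$ into $[0,a_2]$. Since $h_+/h_-\to1$ as $\phi\to0$, averaging gives, for small enough $\phi$, numbers $\alpha_1\in[h_-,a_1]$ and $\alpha_2\in[0,a_2-h_+]$ with
\[
g:=\bigl[\psi(\alpha_1)-\psi(\alpha_1-h_-)\bigr]-\bigl[\psi(\alpha_2+h_+)-\psi(\alpha_2)\bigr]>0 .
\]

We build two instances, indexed by $i=\pm1$, that produce the same responses and labels. Write $e(\vartheta)=(\sin\vartheta,\cos\vartheta)$. Both instances contain the negative point $0$ and the positive points $\frac14e(\pm(\frac\pi2-2\phi))$. The comparator in instance $i$ is $q^i=(e(i\phi),-\phi^2/2)$, which is correct on these three points.

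If $q_t$ errs on one of the three points, send it in both instances. Otherwise, up to scaling, $q_t=(e(\vartheta),b)$ with $|\vartheta|<2\phi$ and $-\frac14\le b<0$. Choose $k\in\{\pm1\}$ with $k\vartheta\le0$. In instance $i$, send the positive agent
\[
A=\tfrac14e(\vartheta+k\pi/2)+(R-\alpha-b)\,e(\vartheta),
\qquad \alpha=\begin{cases}\alpha_1,&\text{if } i=k,\\ \alpha_2,&\text{if } i=-k.\end{cases}
\]
Then $\|A\|\le3/4$. The agent moves exactly $\alpha$, and its response does not depend on $i$. Moreover,
\[
q^i(A)\ge\tfrac14\sin(ik\phi+|\vartheta|)+(R-\alpha)\cos3\phi-\phi^2/2
\ge R-\alpha+\tfrac{ik}4\sin\phi-5\phi^2 .
\]
So $q^i(A)\ge R-\max\{a_1,a_2\}>0$. Under $q^i$, the agent moves at most $\alpha_1-h_-$ if $i=k$, and at most $\alpha_2+h_+$ if $i=-k$.

Both comparators are therefore error-free, and both margins are at least $\gamma:=\frac12\min\{R-a_1,R-a_2,\frac14\sin\phi\}$. The two values of $E_T^\psi$ sum to at least $g(T-M_T)-2\psi(R)M_T$, which proves the claim.
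\end{proof}

Finally, Assumption~\ref{as:strict} cannot be dropped from Theorem~\ref{thm:general}.

\begin{example}\label{ex:l1}
Take the $\ell_1$-norm in the plane, with agents who move along a coordinate axis. There are $R,\gamma,\epsilon>0$ such that, for every deterministic learner and every $T$, some instance satisfying Assumptions~\ref{as:bounded} and~\ref{as:margin} gives $\max\{M_T,E_T\}\ge\epsilon T$.
\end{example}
\begin{proof}[Proof of Example~\ref{ex:l1}]
We work with $R=7$; dividing all lengths by $13$ gives Assumption~\ref{as:bounded}. Again we build two instances with the same responses. Both contain the negative point $0$ and the positive points $P^1=(\frac94,\frac54)$ and $P^2=(\frac54,\frac94)$. The first also has negative points $(1,2)$ and $(2,4)$, and its comparator is $y=(1,-\frac12)$ with $b\uparrow0$. The second has negative points $(2,1)$ and $(4,2)$, and its comparator is $y=(-\frac12,1)$ with $b\uparrow0$. At either positive point, the two comparators take the limiting values $\frac18$ and $\frac{13}8$ in some order. So both instances have positive margin.

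If $q_t$ errs on $0$, $P^1$ or $P^2$, send that point. Otherwise scale $q_t$ so that $\|y_t\|_\infty=1$. Since $y_t^\top P^1>0$ and $y_t^\top P^2>0$, the direction $v(y_t)$ is $(1,0)$ or $(0,1)$. If $q_t(P^j)\le\frac12$ for some $j$, send $P^j$. This adds at least $\frac18+\frac{13}8-1=\frac34$ to the sum of the two excesses.

In the remaining case, $q_t$ lies in $(0,R)$ at both $(1,2)$ and $(2,1)$. If $v(y_t)=(1,0)$, send $(1,2)$ in the first instance and $(4,2)$ in the second. If $v(y_t)=(0,1)$, send $(2,4)$ and $(2,1)$, respectively. The two agents differ by $3v(y_t)$, and $q_t$ lies in $(0,R)$ at both. So they give the same response and are accepted by mistake. In total, the two excesses sum to at least $\frac34(T-M_T)-14M_T$.
\end{proof}

\end{document}
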